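# Near-Optimal Random Fourier Features via Lengthscale Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian processes (GPs) trained with random Fourier features (RFF) have been observed to learn lengthscales that are too short. This paper determines the size of that bias and its effect on prediction, for $N$ observations and $J$ random frequencies. For the RBF kernel on a domain whose volume is $V$ in lengthscale units, the lengthscale shrinks by the factor $\sqrt{\log(J/V)/\log(N/V)}$. For the Matérn-$\nu$ kernel it has order $(J\log(N/J)/N)^{1/(2\nu)}$, so it collapses when $J=o(N)$. We then prove that the bias is what makes RFF predictions accurate. The biased model attains the optimal rate, up to a logarithm, once $J$ moderately exceeds the effective dimension. After unbiased training, the same predictor needs $J$ of order $N$ to attain that rate. Near-optimality extends to arbitrary inputs in fixed dimension and to a broad class of isotropic kernels, with no leverage score sampling.

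## 1 Introduction

Random Fourier features (Rahimi & Recht, 2007) replace a stationary kernel by an average over $J$ sampled frequencies. Most of their theory fixes the kernel and asks how well it is approximated. By that measure plain sampling is wasteful, and the usual remedy is to redesign the sampling distribution (Avron et al., 2017; Bach, 2017; Rudi & Rosasco, 2017). In GP regression, however, the kernel is learned from the approximate marginal likelihood, and changing the lengthscale moves the frequencies.

Potapczynski et al. (2021) showed that this approximate objective overstates the data fit term and understates the log determinant, by $O(1/J)$ on a fixed dataset. Their experiments found lengthscales that were too short, which they interpreted as overfitting, and they built an unbiased objective by randomized truncation. Because the objective is nonconvex, the effect on its minimizer was left unproved. This leaves two questions: how wrong is the learned lengthscale, and does correcting it help?

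We answer both. The lengthscale bias persists throughout the regime $J=N^{\gamma}$, $\gamma<1$, that we study. It causes polynomial overfitting if the learned lengthscale is passed to an exact GP. If RFF is also used for prediction, *removing* the bias causes a polynomial loss.

Our contributions are:

- asymptotic laws for the lengthscale learned by RFF, with the exact limit for RBF and the exact order for Matérn kernels (§3);
- the exact order of the Matérn prediction error for all four combinations of exact or RFF training and prediction (§4.1);
- a guarantee for arbitrary inputs, showing that marginal likelihood training makes plain RFF near-optimal with about as many features as the effective dimension (§4.2).

## 2 Background

We observe $y=f+\epsilon$, where $f\in\mathbb R^N$ holds the latent function values at $x_1,\dots,x_N\in\mathbb R^d$ and $\epsilon\sim\mathcal N(0,I)$. The dimension $d$ is fixed. Hyperparameters $\theta=(\ell,a,\sigma^2)$ define a covariance $\Sigma_\theta=aK+\sigma^2I$, where $K$ is an exact or approximate Gram matrix with lengthscale $\ell$. Training minimizes

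$$\mathcal L(\theta)=\log|\Sigma_\theta|+y^\top\Sigma_\theta^{-1}y .$$

The posterior mean is $\hat f=S_\theta y$ with $S_\theta=I-\sigma^2\Sigma_\theta^{-1}$. As in Avron et al. (2017), we measure the fixed-design error $\mathrm{Err}=\|\hat f-f\|^2/N$.

### 2.1 Random Fourier Features

Let $z(\xi)=(e^{i\xi^\top x_n})_{n\le N}$ and $K[\mu]=\int z(\xi)z(\xi)^*\,d\mu(\xi)$. Let $p$ be the spectral density at unit lengthscale. Put $s=1/\ell$ and $p_s(\xi)=s^{-d}p(\xi/s)$. The exact and RFF Gram matrices are

$$K_s=K[p_s],\qquad \tilde K_s=K[\tilde\mu_s],\qquad \tilde\mu_s=\frac1{2J}\sum_{j=1}^J(\delta_{s\omega_j}+\delta_{-s\omega_j}),$$

where the $\omega_j\sim p$ are independent of each other and of $(f,\epsilon)$. This is the usual model with $2J$ sine and cosine features. For the RBF kernel, $p$ is standard Gaussian. For the Matérn-$\nu$ kernel, $p(\xi)\propto(1+|\xi|^2)^{-\alpha/2}$ with $\alpha=2\nu+d$.

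### 2.2 Inputs and Hyperparameter Search

Let $R_{\max}=(N/\log^2N)^{1/d}$ and $\mathcal Z=\{\zeta\in2\pi\mathbb Z^d:|\zeta|\le R_{\max}\}$. Inputs in $[0,1]^d$ are **regular** if the matrix with columns $z(\zeta)$, $\zeta\in\mathcal Z$, has all singular values in $[\sqrt{N/2},\sqrt{2N}]$. Equispaced grids are regular by orthogonality. Independent uniform inputs are regular with probability tending to one, by the matrix Chernoff bound in Appendix A.

Fix a constant $A\ge1$ and the fine grid $G=\{e^{j/N}:j\in\mathbb Z\}\cap[N^{-A},N^A]$.

- **Full search** minimizes $\mathcal L$ over $\theta\in G^3$ with $\sigma^2\le A$.
- **Lengthscale search** sets $a=\sigma^2=1$ and minimizes over $\ell\in G$ with $\ell\ge1/R_{\max}$, which is roughly the input spacing. Learning only $\ell$ follows the lengthscale experiment of Potapczynski et al. (2021).

We write $\hat\ell_{\rm RFF}$ and $\hat\ell_{\rm ex}$ for global minimizers of the RFF and exact objectives. The latter is the target of unbiased training. The notation $X\asymp_P b$ means that both $X/b$ and $b/X$ are bounded in probability as $N\to\infty$.

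## 3 GP Learning with RFF Shrinks the Lengthscale

One mechanism underlies both results of this section. An exact GP resolves a frequency $\xi$ when its signal exceeds the noise, that is, when $Np_s(\xi)\gtrsim1$. RFF also needs a sampled frequency near $\xi$, which requires $Jp_s(\xi)\gtrsim1$. Training widens the frequency distribution until this second region fills the region resolved by the true model.

### 3.1 The RBF Bias Decays Logarithmically

**Theorem 1.** *Take regular inputs, the RBF kernel, and constants $0<\kappa<\gamma<1$. Let $f\sim\mathcal N(0,K_{1/\ell_0})$ with $V:=\ell_0^{-d}=N^\kappa$, and let $J=\lceil N^\gamma\rceil$. Under lengthscale search, in probability,*

$$\frac{\hat\ell_{\rm ex}}{\ell_0}\to1,\qquad \frac{\hat\ell_{\rm RFF}}{\ell_0}\to\sqrt{\frac{\gamma-\kappa}{1-\kappa}}=\lim\sqrt{\frac{\log(J/V)}{\log(N/V)}} .$$

*Proof sketch.* The two regions are balls with radii about $\ell_0^{-1}\sqrt{2\log(N/V)}$ and $\ell^{-1}\sqrt{2\log(J/V)}$. If the second is smaller, the features span too few directions and the misfit is polynomially large. If it is larger, the log determinant grows with no comparable gain in fit. Appendix B.1 gives the full proof.

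In this regime, reaching $90\%$ of the true lengthscale takes about $V(N/V)^{0.81}$ frequencies.

### 3.2 The Matérn Lengthscale Collapses

For the Matérn kernel, the effective dimension $\operatorname{tr}K_1(I+K_1)^{-1}$ has order $N^{d/\alpha}$.

**Theorem 2.** *Take regular inputs, the Matérn-$\nu$ kernel, and $f\sim\mathcal N(0,K_1)$. Suppose $N^{d/\alpha+\delta}\le J\le N/4$ for a fixed $\delta>0$, and put $L=\log(N/J)$. Under lengthscale search,*

$$\hat\ell_{\rm ex}\asymp_P1,\qquad \hat\ell_{\rm RFF}\asymp_P\Big(\frac{JL}{N}\Big)^{1/(2\nu)} .$$

*The upper bound on $\hat\ell_{\rm RFF}$ also holds under full search.*

*Proof sketch.* The features cover frequencies up to $R=(Js^{2\nu})^{1/\alpha}$. The uncovered signal costs $NR^{-2\nu}$ in data fit, and the covered directions cost $LR^d$ in complexity. These balance at $R^\alpha=N/L$. Appendix B.2 gives the full proof.

Learning the amplitude and noise therefore does not prevent the collapse. Redrawing the frequencies during optimization does not help either: both theorems hold for the minimizer of $\mathbb E_\omega\mathcal L$ (Appendix B.3).

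## 4 The Bias Makes RFF Near-Optimal

### 4.1 Debiasing Harms RFF Predictions

**Theorem 3.** *In the setting of Theorem 2 with lengthscale search, $\mathrm{Err}$ has the following orders, in the sense of $\asymp_P$:*

| | Exact prediction | RFF prediction |
|---|---|---|
| **Exact (unbiased) training** | $N^{-2\nu/\alpha}$ | $J^{-2\nu/\alpha}$ |
| **RFF (biased) training** | $N^{-2\nu/\alpha}\,\big(N/(JL)\big)^{d/\alpha}$ | $(N/L)^{-2\nu/\alpha}$ |

*In the setting of Theorem 1, fix $\eta>0$. With probability tending to one, RFF prediction has error at most $N^\eta V/N$ after RFF training, and at least $N^{-\eta}V/J$ after exact training.*

*Proof sketch.* The RFF predictor essentially lies in a space of dimension $O(R^d)$, which bounds its error from below. The marginal likelihood bounds the error of the model that it selects. The exact predictor has error of the order of its effective dimension divided by $N$. Appendix C.1 gives the full proof.

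After unbiased training, the Matérn RFF predictor has the rate of an exact GP that has seen only $J$ observations. For example, take $d=1$, $\nu=1/2$ and $J=N^{0.6}$. Up to logarithms, both diagonal entries are $N^{-0.5}$ and both off-diagonal entries are $N^{-0.3}$.

Potapczynski et al. (2021) argued that the bias damages predictions under any test-time method. Theorem 3 confirms this for exact prediction and proves the reverse for RFF prediction.

### 4.2 Arbitrary Inputs and General Kernels

The benefit of RFF training requires neither regular inputs nor a correctly specified kernel. Let $\mathcal C(R)$ be the smallest number of balls of radius $1/R$ that cover the inputs.

**Theorem 4.** *Let $p$ be radial and nonincreasing in $|\omega|$, with $\int|\omega|^bp(\omega)\,d\omega<\infty$ for some $b>0$. Fix $B\ge1$ and take $A$ sufficiently large. There is a constant $C=C(d,p,B,A)$ such that the following holds for large $N$ and all inputs in $\mathbb R^d$. Suppose*

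$$N^{-B}\le R\le N^B,\qquad C\,\mathcal C(R)\log^{d+1}N\le J\le N/4 .$$

*Train by full search and predict, both with RFF.*

*(a) Let $f$ be any fixed vector. Let $g=\int z(\xi)\,dm(\xi)$, where $m$ is a complex measure on $\{|\xi|\le R\}$ with total variation at most $N^B$. Then*

$$\mathbb E\|\hat f-f\|^2\le C\big(\|f-g\|^2+\mathcal C(R)\log^{d+3}N\big).$$

*(b) If $f\sim\mathcal N(0,K[\mu])$ for a symmetric probability measure $\mu$, then*

$$\mathbb E\|\hat f-f\|^2\le C\big(N\mu(|\xi|>R)+\mathcal C(R)\log^{d+3}N\big).$$

*Proof sketch.* Some lengthscale places enough frequencies below $R$ to represent every band-limited function on the inputs, and few frequencies far above $R$. Both terms of the objective are then small, and the minimizer inherits the bound. Appendix C.2 gives the full proof.

The hypothesis on $p$ covers the RBF, Matérn and rational quadratic kernels. The procedure is not told $R$, so it adapts to the problem.

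**Corollary 5.** *Use the procedure of Theorem 4 with $B=d+1$ and $J\le N/4$.*

*(i) Suppose the inputs lie in $[0,1]^d$ and $\mathcal C(R)\lesssim R^{d_0}$ for $R\ge1$, where $1\le d_0\le d$. If the latent function has bounded $C^\beta(\mathbb R^d)$ norm and $J\ge C\log^{d+1}N$, then*

$$\mathbb E\,\mathrm{Err}\le\big(N^{-2\beta/(2\beta+d_0)}+J^{-2\beta/d_0}\big)\log^{O(1)}N .$$

*(ii) For arbitrary inputs, let $f\sim\mathcal N(0,K)$ for an RBF kernel with lengthscale in $[1/N,N]$. Put $d_{\rm eff}=\operatorname{tr}K(I+K)^{-1}$, so that the Bayes error is $d_{\rm eff}/N$. If $J\ge Cd_{\rm eff}\log^{3d/2+1}N$, then $\mathbb E\,\mathrm{Err}\le C(d_{\rm eff}/N)\log^{3d/2+3}N$.*

When $d_0=d$, the first term in (i) is the minimax rate (Stone, 1982). The second is the best worst-case squared approximation error of any space of dimension $2J$ (Pinkus, 1985).

### 4.3 Relation to Earlier Analyses

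For targets in a Sobolev RKHS of order $\beta$, Rudi & Rosasco (2017) obtain the optimal rate with about $N^{2\beta/(2\beta+d)}$ plain features. Leverage score sampling lowers the count to about $N^{d/(2\beta+d)}$ (see also Bach, 2017; Li et al., 2019). Corollary 5 reaches the smaller count for Hölder targets with unmodified RFF training. Burt et al. (2019) study the analogous counting question for inducing points.

The closest precedent is Avron et al. (2017). They showed that plain RFF undersamples high frequencies and designed a wider distribution for bounded data. Erdélyi et al. (2020) treated arbitrary one-dimensional data, and Ming & Yu (2026) give approximation rates for prescribed, growing frequency supports. We show that the marginal likelihood performs this widening unaided, and we determine by how much.

Other work adapts different quantities. Lázaro-Gredilla et al. (2010) optimize individual frequencies, and Wang et al. (2026) select the ridge parameter. Jacot et al. (2020) show that finitely many Gaussian features act like a larger ridge.

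For exact GPs, adaptation through the lengthscale is well known (van der Vaart & van Zanten, 2009; Yang & Dunson, 2016). Szabó et al. (2013) locate an empirical Bayes scale by balancing fit against complexity, as we do. We know of no earlier proved law for a lengthscale learned with RFF.

## 5 Conclusion

The short lengthscales learned by RFF compensate for missing high frequencies. They make the RFF predictor near-optimal, and they overfit when transferred to an exact GP. Whether to debias training should therefore depend on which model will make the predictions.

Our results are asymptotic, concern global minimizers over a fine grid, and measure error at the inputs. The logarithmic factors in Theorem 4 have exponents that grow with $d$. Two-sided laws under full search, and the behavior in growing dimension, remain open.

## References

- Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.
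- Bach, F. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- Barron, A. and Cover, T. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- Burt, D., Rasmussen, C. E., and van der Wilk, M. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.
- Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 1998.
- Duffin, R. and Eachus, J. Some notes on an expansion theorem of Paley and Wiener. *Bull. AMS*, 1942.
- Erdélyi, T., Musco, C., and Musco, C. Fourier sparse leverage scores and approximate kernel learning. *NeurIPS*, 2020.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. Implicit regularization of random feature models. *ICML*, 2020.
- Landau, H. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 1967.
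- Lázaro-Gredilla, M., Quiñonero-Candela, J., Rasmussen, C. E., and Figueiras-Vidal, A. Sparse spectrum Gaussian process regression. *JMLR*, 2010.
- Li, Z., Ton, J.-F., Oglic, D., and Sejdinovic, D. Towards a unified analysis of random Fourier features. *ICML*, 2019.
- Ming, P. and Yu, H. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
- Pinkus, A. *n-Widths in Approximation Theory*. Springer, 1985.
- Potapczynski, A., Wu, L., Biderman, D., Pleiss, G., and Cunningham, J. P. Bias-free scalable Gaussian processes via randomized truncations. *ICML*, 2021.
- Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- Rahimi, A. and Recht, B. Weighted sums of random kitchen sinks. *NeurIPS*, 2008.
- Rudi, A. and Rosasco, L. Generalization properties of learning with random features. *NeurIPS*, 2017.
- Stone, C. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
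- Szabó, B., van der Vaart, A., and van Zanten, H. Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 2013.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- van der Vaart, A. and van Zanten, H. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, 2009.
- Wang, C., Chen, Z., and Wang, Y. Adaptive regularization for random features: A neighboring early-stopping rule with oracle-rate guarantees. arXiv:2608.25513, 2026.
- Yang, Y. and Dunson, D. Bayesian manifold regression. *Ann. Statist.*, 2016.

## A Auxiliary Results

Eigenvalues $\lambda_i$ are listed in decreasing order, and $n(t)$ counts those above $t$. The numerical rank $\operatorname{nr}(K)$ is the least $r$ with $\sum_{i>r}\lambda_i(K)\le N^{-A-1}$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-m})$ for every $m$. The search set $\Theta$ has polynomial size, so we take union bounds over it freely. We round counts to integers and hyperparameters to $G$ without comment.

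Besides scalar Chernoff bounds, we use two published inequalities.

- **Matrix Chernoff** (Tropp, 2012). Let $Y_1,\dots,Y_m$ be independent $n\times n$ Hermitian matrices with mean $I$ and $0\preceq Y_j\preceq bI$. Their average has an eigenvalue below $1/2$ with probability at most $ne^{-m/(8b)}$, and one above $2$ with probability at most $n(e/4)^{m/b}$.
- **Occupancy** (Dubhashi & Ranjan, 1998). Given disjoint cells and independent random points, the number of occupied cells falls below half its mean $m$ with probability at most $e^{-m/8}$.

### A.1 Locating the Minimizer

Let $\psi(t)=\log\frac{(1+t)^2}{4t}$. It is increasing on $[1,\infty)$, and

$$\psi(t)\ge\log(t/4),\qquad \psi(t)\ge\tanh^2(\tfrac12\log t)\ge\tfrac15\min(1,\log^2t).$$

Define

$$H(\theta)=f^\top(I+\Sigma_\theta)^{-1}f+\sum_i\psi(\lambda_i(\Sigma_\theta)),\qquad U(\theta)=f^\top\Sigma_\theta^{-1}f+\log|\Sigma_\theta| .$$

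Part (a) below is the Hellinger argument of Barron & Cover (1991). It needs no convexity.

**Lemma 1.** *Condition on $f$ and the frequencies, and let $\hat\theta$ minimize $\mathcal L$ over $\Theta$.*

*(a) If $\theta^\circ\in\Theta$ has $\sigma^2=1$, then $\mathbb EH(\hat\theta)\le U(\theta^\circ)+4\log|\Theta|$.*

*(b) If each $\theta\in\Theta$ has $\sigma^2=1$ or $\operatorname{rank}K\le N/2$, then $\mathbb E\|S_{\hat\theta}y-f\|^2\lesssim\mathbb EH(\hat\theta)+\log|\Theta|$.*

*Proof.* (a) Let $T_\theta$ be the log ratio of the $\mathcal N(f,I)$ density to the $\mathcal N(0,\Sigma_\theta)$ density at $y$. A Gaussian integral gives $\mathbb Ee^{-T_\theta/2}=e^{-H(\theta)/4}$. Summing over $\theta$,

$$\mathbb E\exp\big(H(\hat\theta)/4-T_{\hat\theta}/2\big)\le|\Theta|.$$

Apply Jensen's inequality, then use $T_{\hat\theta}\le T_{\theta^\circ}$ and

$$2\mathbb ET_{\theta^\circ}=U(\theta^\circ)+\operatorname{tr}\Sigma_{\theta^\circ}^{-1}-N\le U(\theta^\circ).$$

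(b) Write $S_\theta y-f=S_\theta\epsilon-(I-S_\theta)f$. Each eigenvalue $t$ of $\Sigma_\theta$ satisfies $t\ge\sigma^2$, so $(\sigma^2/t)^2\le(1+\sigma^2)/(1+t)$. Hence $\|(I-S_\theta)f\|^2\le(1+A)H(\theta)$.

Next, $1-\sigma^2/t\le\min(1,|\log t|)+\min(1,|\log\sigma^2|)$. The hypothesis gives $N\psi(\sigma^2)\le2H(\theta)$, so $\|S_\theta\|_F^2\le30H(\theta)$. Finally, since $0\preceq S_\theta\preceq I$,

$$\mathbb Ee^{\|S_\theta\epsilon\|^2/4}=|I-S_\theta^2/2|^{-1/2}\le e^{\|S_\theta\|_F^2/2}.\tag{S1}$$

Summing over $\theta$ and applying Jensen's inequality gives $\mathbb E\|S_{\hat\theta}\epsilon\|^2\le2\mathbb E\|S_{\hat\theta}\|_F^2+4\log|\Theta|$. ∎

### A.2 Counting Eigenvalues

A *cell* is a cube $\zeta+[-\frac1{5d},\frac1{5d}]^d$ with $\zeta\in\mathcal Z$. The next proof uses the perturbation argument of Duffin & Eachus (1942).

**Lemma 2.** *For regular inputs, if $r$ cells each have $\mu$-mass at least $q>0$, then $\lambda_r(K[\mu])\ge Nq/8$.*

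*Proof.* Let $Z$ have columns $z(\zeta_j)$ at the $r$ centers. Let $Z'$ have columns $z(\zeta_j+\delta_j)$ at arbitrary points of the same cells. Expanding over multi-indices $m$,

$$Z'-Z=\sum_{m\ne0}\frac{i^{|m|}}{m!}\operatorname{diag}(x_n^m)\,Z\operatorname{diag}(\delta_j^m).$$

Thus $\|Z'-Z\|\le(e^{1/5}-1)\sqrt{2N}\le\sqrt{N/8}$. Every $v$ in the $r$-dimensional range of $Z$ has $\|Z^*v\|\ge\sqrt{N/2}\,\|v\|$, and therefore $\|Z'^*v\|^2\ge N\|v\|^2/8$. Average this inequality, drawing each point from $\mu$ conditioned on its cell. The result is $v^*K[\mu]v\ge qN\|v\|^2/8$. ∎

Let $c_d$ be the volume of the unit ball divided by $(2\pi)^d$. The next lemma is a form of the classical dimension count for band-limited functions (Landau, 1967).

**Lemma 3.** *Let the inputs lie in $[0,1]^d$ and fix $c>0$. For $R\ge N^c$ there is $m(R)=(1+o(1))c_dR^d$ such that, for all probability measures $\mu$, all $t\ge1$ and all $s$,*

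$$\sum_i\min\Big(1,\frac{\lambda_i(K[\mu])}t\Big)\le m(R)+1+\frac Nt\,\mu(|\xi|>R),\tag{S2}$$

$$\operatorname{nr}(\tilde K_s)\le m(R)+2\,\#\{j:|s\omega_j|>R\}.\tag{S3}$$

*Proof.* Fix $\eta>0$. Take a smooth $\chi$ equal to one on $[0,1]^d$ and supported inside a cube of side $1+\eta$. On that cube,

$$\chi(x)e^{i\xi^\top x}=(1+\eta)^{-d}\sum_{\zeta\in2\pi\mathbb Z^d/(1+\eta)}\hat\chi(\zeta-\xi)\,e^{i\zeta^\top x}.$$

For $|\xi|\le R$, the terms with $|\zeta|>(1+\eta)R$ sum to $O(R^{-k})$ for every $k$. There are $(1+o(1))(1+\eta)^{2d}c_dR^d$ other terms. Letting $\eta\to0$ slowly gives a subspace of dimension at most $m(R)$ within distance $N^{-A-1}$ of every $z(\xi)$ with $|\xi|\le R$.

For any subspace $E$,

$$\sum_{i>\dim E}\lambda_i(K[\mu])\le\int\operatorname{dist}(z(\xi),E)^2\,d\mu(\xi).$$

Since $\|z(\xi)\|^2=N$, this gives (S2). Adjoining the vectors $z(\pm s\omega_j)$ with $|s\omega_j|>R$ gives (S3). ∎

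Because $\mathbb E\tilde\mu_s=p_s$, the bound (S2) with $\mu=p_s$ also holds for $\tilde K_s$ in expectation. We convert counts into determinants using

$$\log|I+K|\le\sum_i\log\big(1+\min(\lambda_i,t_0)\big)+\int_{t_0}^N n(t)\,\frac{dt}t,\qquad1\le t_0\le N.\tag{S4}$$

### A.3 Bounding the Data Fit

**Lemma 4.** *Let $f\sim\mathcal N(0,K_0)$ be independent of $K$. Suppose $aK$ has at most $r$ eigenvalues above $1$, and let $P$ project onto its last $N-r$ eigenvectors. Then $H(\theta)\ge\|Pf\|^2/(2+A)$. For $r'\le N-r$, with probability at least $1-e^{-r'/16}$,*

$$\|Pf\|^2\ge\tfrac12r'\lambda_{r+r'}(K_0).$$

*Proof.* On the range of $P$, the eigenvalues of $I+\Sigma_\theta$ are at most $2+A$. By interlacing, $\lambda_{r'}(PK_0P)\ge\lambda_{r+r'}(K_0)$. So $\|Pf\|^2$ stochastically dominates $\lambda_{r+r'}(K_0)\chi^2_{r'}$, and $\Pr(\chi_{r'}^2\le r'/2)\le e^{-r'/16}$. ∎

For given $s$ and $a$, put $e(\xi)=\mathbb E\,z(\xi)^*(I+a\tilde K_s)^{-1}z(\xi)\le N$. If $f\sim\mathcal N(0,K[\mu])$, then

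$$\mathbb Ef^\top(I+a\tilde K_s)^{-1}f=\int e\,d\mu.\tag{S5}$$

Part (a) below is the Monte Carlo approximation argument of Rahimi & Recht (2008). Part (b) is a local version of the leverage score method of Avron et al. (2017). Both hold for arbitrary inputs.

**Lemma 5.** *(a) With $\tau=1+N/J$, we have $\mathbb E(I+\tilde K_s)^{-1}\preceq\tau(\tau I+K_s)^{-1}$.*

*(b) For each $B$ there is a constant $C_B$ with the following property. Put $k=2\lceil C_B\log N\rceil$. For $\Delta>0$, let $W$ be the volume of $\Omega=\bigcup_n(x_n+[-2k/\Delta,2k/\Delta]^d)$. If $p_s\ge q$ on $\xi+[-\Delta,\Delta]^d$ and $Jq\ge C_BW\log N$, then*

$$e(\xi)\le\frac{4W}{aq}+N^{-B}.$$

For inputs in $[0,1]^d$ and $\Delta\ge k$, we have $W\le5^d$.

*Proof.* (a) For any fixed vector $u$,

$$u^\top(I+\tilde K_s)^{-1}u=\min_v\big\{\|u-\tilde K_sv\|^2+v^\top\tilde K_sv\big\}.$$

The matrix $\tilde K_s$ averages $J$ independent positive semidefinite matrices of trace $N$, so $\mathbb E\tilde K_s^2\preceq K_s^2+(N/J)K_s$. The expected minimum is thus at most $\|u-K_sv\|^2+\tau v^\top K_sv$ for every fixed $v$. Choose $v=(\tau I+K_s)^{-1}u$.

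(b) *Constructing a window.* Let $b$ be the density of a sum of $k$ independent uniform variables on $[-1/k,1/k]$. Then $b/b(0)$ is the Fourier transform of the probability density

$$\frac1{2\pi b(0)}\Big(\frac{\sin(x/k)}{x/k}\Big)^k .$$

In particular $b$ peaks at zero, so $b(0)\ge1/2$. The displayed density therefore gives mass at most $2^{2-k}$ to $|x|>2k$.

Take a $d$-fold product and rescale. This gives a density $\rho$ with mass at most $\eta=d\,2^{2-k}$ outside $[-2k/\Delta,2k/\Delta]^d$, whose transform vanishes outside $[-\Delta,\Delta]^d$. Put $w(\zeta)=\hat\rho(\zeta-\xi)$, so that $0\le w\le1=w(\xi)$.

*Bounding the leverage.* For $v\in\mathbb C^N$, the function $F(\zeta)=w(\zeta)z(\zeta)^*v$ is the Fourier transform of

$$\varphi(x)=\sum_nv_n\,\rho(x-x_n)\,e^{i\xi^\top(x-x_n)}.$$

Splitting $\|\varphi\|_1$ over $\Omega$ and its complement gives $|F(\zeta)|\le W^{1/2}\|\varphi\|_2+\eta\sqrt N\|v\|$. By Plancherel's theorem, for every $\zeta$,

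$$w(\zeta)^2z(\zeta)z(\zeta)^*\preceq WM,\qquad M:=\int w^2zz^*\,d\zeta+\frac{2\eta^2N}WI .$$

*Sampling.* The matrices $Y_j=(w^2zz^*/p_s)(s\omega_j)+(2\eta^2N/W)I$ have mean $M$. They satisfy $Y_j\preceq(2W/q)M$, because $q\le(2\Delta)^{-d}\le W$. By matrix Chernoff, their average dominates $M/2$ except with probability $Ne^{-Jq/(16W)}$. When it does,

$$z(\xi)z(\xi)^*\preceq WM\preceq\frac{4W}q\tilde K_s+4\eta^2NI .$$

Therefore $e(\xi)\le4W/(aq)+4\eta^2N+N^2e^{-Jq/(16W)}$. Taking $C_B$ large finishes the proof. ∎

## B Proofs of the Lengthscale Laws

### B.1 Proof of Theorem 1

We treat both objectives together. Put $h=1-\kappa$. Put $g=\gamma-\kappa$ for RFF and $g=h$ for the exact GP. Write $s_0=1/\ell_0$, $s=us_0$ and $\Lambda=\log N$. We must show that the selected value $\hat u$ converges to $u_*=\sqrt{h/g}$. Define

$$R(u,x)=us_0\sqrt{2x\Lambda},\qquad D=c_dV(2\Lambda)^{d/2},\qquad\Gamma=\int_0^h\min(g,x)^{d/2}\,dx .$$

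Fix $x>0$. Uniformly for $u$ between a positive constant and $\Lambda^3$:

- the ball of radius $R(u,x)$ contains $(1+o(1))Du^dx^{d/2}$ cell centers, and $m(R(u,x))$ has the same asymptotics;
- within distance $O(\Lambda)$ of this ball, $p_s\ge N^{-\kappa-x-o(1)}$;
- the $p_s$-mass outside the ball is $O(\Lambda^{d/2-1}N^{-x})=o(D)N^{-\kappa-x}$.

**Step 1: a good lengthscale.** Fix $u>u_*$. By (S2) with radius $R(u,h)$, we have $\mathbb E\sum_i\min(1,\lambda_i)=O(D)$.

For $v\in[0,1]$, apply (S2) with $t=N^v$ and radius $R(u,x)$, for any $x>(h-v)_+$. For RFF, also apply (S3) with radius $R(u,g)$. Together these give

$$\mathbb E\,n(N^v)\le D\big(u^d\min(g,(h-v)_+)^{d/2}+o(1)\big).$$

The left side is $O(D)$ uniformly in $v$. So (S4) with $t_0=1$ and dominated convergence bound the expected log determinant by $D\Lambda(u^d\Gamma+o(1))$.

We claim that the expected data fit term of $U$ is $O(D)$. Note that $p_{s_0}\le u^dp_s$. For the exact GP, this bounds the term by $u^d\operatorname{tr}K_s(I+K_s)^{-1}=O(D)$.

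For RFF we use (S5). Frequencies with $|\xi|>R(1,h)$ contribute $o(D)$. For $|\xi|\le R(1,h)=R(u,h/u^2)$, apply Lemma 5(b) with $\Delta=k$ and $q=p_s(\xi)/2$. Its hypotheses hold because $k(|\xi|+k)/s^2\to0$ and $Jq\ge N^{g-h/u^2-o(1)}$, where $g>h/u^2$. Hence $e(\xi)\lesssim1/p_s(\xi)$, and this ball contributes at most a constant times its volume, which is $O(D)$.

Since $u>u_*$ was arbitrary, Lemma 1(a) yields

$$\mathbb EH(\hat\theta)\le D\Lambda\,(u_*^d\Gamma+o(1)).\tag{S6}$$

**Step 2: long lengthscales.** Fix $0<u_1<u_*$ and $x\in(u_1^2g,h)$. Define $\eta>0$ by $3\eta=x^{d/2}-(u_1^2g)^{d/2}$, and put

$$r=D\big((u_1^2g)^{d/2}+\eta\big),\qquad r'=\eta D.$$

Apply Lemma 3 with radius $R(u_1,g)$. For all $u\le u_1$, the exact GP has $n(1)\le r$. For RFF, the number of frequencies beyond this radius has mean $o(D)$, so $\operatorname{nr}(\tilde K_s)\le r$ w.o.p.

Lemma 2, applied to the cells in the ball of radius $R(1,x)$, gives $\lambda_{r+r'}(K_{s_0})\ge N^{h-x-o(1)}$. By Lemma 4, w.o.p. for all $u\le u_1$,

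$$H(\theta)\gtrsim\|Pf\|^2\ge N^{1-x-o(1)}.\tag{S7}$$

This is polynomially larger than $D\Lambda=N^{1-h+o(1)}$.

**Step 3: very short lengthscales.** Let $u\ge\Lambda^3$. Since $s\le R_{\max}$, there are $\gtrsim s^d$ cells centered in the ball of radius $s$. Each has $p_s$-mass $\gtrsim s^{-d}\ge1/N$. For RFF, w.o.p. $\gtrsim\min(s^d,J)$ of them are occupied, and each occupied cell has $\tilde\mu_s$-mass at least $1/(2J)$. In both cases Lemma 2 gives

$$H(\theta)\gtrsim\min(s^d,J)\ge V\Lambda^{3d}\gg D\Lambda.$$

**Step 4: the remaining lengthscales.** Let $u_1\le u\le\Lambda^3$ and fix $0<x<g$. Every cell centered in the ball of radius $R(u,x)$ has $p_s$-mass at least $N^{-\kappa-x-o(1)}$. For RFF its expected number of frequencies is polynomially large, so the same bound holds for $\tilde\mu_s$ w.o.p. By Lemma 2, at least $(1-o(1))Du^dx^{d/2}$ eigenvalues exceed $N^{h-x-o(1)}$.

Use this on an arbitrarily fine finite set of values of $x$. We obtain, w.o.p. and uniformly in $u$,

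$$H(\theta)\ge\sum_i\log_+(\lambda_i/4)\ge\Lambda\int_0^hn(4N^v)\,dv\ge(1-o(1))D\Lambda u^d\Gamma .$$

**Conclusion.** Steps 2 and 3, (S6) and Markov's inequality give $\Pr(u_1\le\hat u\le\Lambda^3)\to1$. For fixed $u_2>u_*$, Step 4 and (S6) then give

$$u_1^d+(u_2^d-u_1^d)\Pr(\hat u\ge u_2)\le u_*^d+o(1).$$

Letting $u_1\uparrow u_*$ shows that $\hat u\to u_*$ in probability. ∎

### B.2 Proof of Theorem 2

For the Matérn kernel, $p_s(\xi)\asymp s^{2\nu}(s+|\xi|)^{-\alpha}$, and the mass beyond radius $R$ is $O((s/R)^{2\nu})$. Define

$$R(s)=(Js^{2\nu})^{1/\alpha},\qquad D(s)=(Ns^{2\nu})^{d/\alpha},$$

$$s_*=\Big(\frac N{JL}\Big)^{1/(2\nu)},\qquad R_*=R(s_*)=(N/L)^{1/\alpha},\qquad M_*=LR_*^d=NR_*^{-2\nu}.$$

Then $J(s/R(s))^{2\nu}=R(s)^d$. Also $s_*\ge1$ and $(R_*/s_*)^{2\nu}=J/R_*^d\ge N^\delta$.

We record three consequences of Lemmas 2 and 3. First, if $s_1$ is bounded below, (S3) with radius $R(s_1)$ gives

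$$\max_{s\le s_1}\operatorname{nr}(\tilde K_s)\lesssim R(s_1)^d\quad\text{w.o.p. and in expectation.}\tag{S8}$$

Second, fix a small $c>0$. Then (S2) with radius $\max\{(Ns^{2\nu}/t)^{1/\alpha},N^{c/d}\}$ gives

$$\sum_i\min(1,\lambda_i/t)\lesssim D(s)\,t^{-d/\alpha}+N^c,\qquad t\ge1,\tag{S9}$$

for $K_s$, and for $\tilde K_s$ in expectation. We take $c<(d/\alpha)^2$, which makes $N^c$ negligible in every use below. Third, Lemma 2 applied to the $r$ cells nearest the origin gives

$$\lambda_r(K_s)\gtrsim N\min\big(s^{-d},\,s^{2\nu}r^{-\alpha/d}\big),\qquad r\le|\mathcal Z|.\tag{S10}$$

**Step 1: a good lengthscale.** Take $\theta^\circ=(1/s_*,1,1)$. Use (S4) with $t_0=N/J$. In expectation, its sum is $O(LR_*^d)$ by (S8), and its integral is $O(R_*^d)$ by (S9).

For the data fit, split (S5) at radius $s_*$. Outside this radius $p\lesssim s_*^{-2\nu}p_{s_*}$. Lemma 5(a) and (S9) bound that contribution by a constant times

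$$s_*^{-2\nu}\,\tau\operatorname{tr}K_{s_*}(\tau I+K_{s_*})^{-1}\lesssim s_*^{-2\nu}\frac NJR_*^d=M_* .$$

Inside, use Lemma 5(b) with $\Delta=ks_*$ and $q\asymp s_*^{-d}k^{-\alpha}$. It applies because $Js_*^{-d}\ge N^\delta$, and it gives $e(\xi)\lesssim s_*^d\log^\alpha N=o(R_*^d)$. By Lemma 1(a), under either search,

$$\mathbb EH(\hat\theta)\lesssim M_* .\tag{S11}$$

**Step 2: long lengthscales.** Fix $\eta\in(0,1)$. The implied constants in Steps 2–4 do not depend on $\eta$, once $N$ is large.

By (S8), w.o.p. every $s\le\eta s_*$ has $\operatorname{nr}(\tilde K_s)\le r:=CR(\eta s_*)^d$. Since $a\le N^A$, the matrix $a\tilde K_s$ then has at most $r$ eigenvalues above $1$. Lemma 4 with $r'=r$ and (S10) give, w.o.p. for all such $\theta$ in the full search set,

$$H(\theta)\gtrsim Nr^{-2\nu/d}\gtrsim\eta^{-4\nu^2/\alpha}M_* .$$

**Step 3: short lengthscales.** Take $a=\sigma^2=1$ and $s_1:=s_*/\eta\le s\le R_{\max}$. Put $R_1=R(s_1)$ and $t=\min(R_1/s_1,R_{\max}/s)\ge1$.

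There are $\gtrsim(st)^d$ cells centered in the ball of radius $st$, each with $p_s$-mass $\gtrsim s^{-d}t^{-\alpha}$. The expected number occupied is therefore

$$\gtrsim\min\big((st)^d,\,Jt^{-2\nu}\big)\ge R_1^d ,$$

because $st\ge R_1$ and $t\le R_1/s_1$. By the occupancy bound and Lemma 2, w.o.p. $\gtrsim R_1^d$ eigenvalues of $\tilde K_s$ are at least $N/(16J)$. Since $\psi(1+N/(16J))\gtrsim L$,

$$H(\theta)\gtrsim LR_1^d=\eta^{-2\nu d/\alpha}M_* .$$

By (S11) and Markov's inequality, the limiting probability that $\hat\theta$ lies in the range of Step 2 or Step 3 tends to zero with $\eta$. This proves the two-sided claim. Steps 1 and 2 alone prove the claim for full search.

**Step 4: exact training.** By (S4) with $t_0=1$ and (S9), $\mathbb EU(1,1,1)\lesssim D(1)$.

For $s\le\eta$, (S9) gives $n(1)\le CD(\eta)$. Lemma 4 and (S10) then give $H\gtrsim\eta^{-4\nu^2/\alpha}D(1)$ w.o.p.

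For $1/\eta\le s\le R_{\max}$, (S10) shows that $D(1/\eta)$ eigenvalues are $\gtrsim1$. Hence $H\gtrsim\eta^{-2\nu d/\alpha}D(1)$.

Lemma 1(a) and Markov's inequality give $\hat\ell_{\rm ex}\asymp_P1$. ∎

### B.3 Redrawn Frequencies

Suppose $\hat\theta$ minimizes $\mathbb E_\omega\mathcal L$, and let a bar denote an average over the frequencies. Jensen's inequality gives $\mathbb E_\epsilon\exp(\bar H(\theta)/4-\bar T_\theta/2)\le1$. So Lemma 1(a) holds with $\bar H$ and $\bar U$.

Our upper bounds on $U$ were proved in expectation and still apply. Each lower bound $H(\theta)\ge b(\theta)$ had a deterministic right side and held w.o.p. over $f$ and the frequencies jointly. Since $H\ge0$, Markov's inequality gives $\bar H(\theta)\ge(1-1/N)b(\theta)$ w.o.p. over $f$. Both proofs then proceed unchanged.

## C Proofs of the Prediction Bounds

### C.1 Proof of Theorem 3

Let $s^\circ=1$ for exact training and $s^\circ=s_*$ for RFF training. By Theorem 2, it suffices to work on the event that the selected $s$ lies in $[\eta s^\circ,s^\circ/\eta]$. Constants may now depend on $\eta$. On this range $K_s\succeq cK_{s^\circ}$. By (S1), with probability tending to one,

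$$\|S_\theta\epsilon\|^2\le2\|S_\theta\|_F^2+C\log N\quad\text{for all }\theta.\tag{S12}$$

**RFF prediction, lower bounds.** By (S8), $\operatorname{nr}(\tilde K_s)\le r:=CR(s^\circ)^d$. For $P$ as in Lemma 4, $\|P\hat f\|\le\|y\|/N=o_P(1)$. Also $\|Pf\|^2\gtrsim NR(s^\circ)^{-2\nu}$ w.o.p., uniformly in $s$. Thus $\mathrm{Err}\gtrsim R(s^\circ)^{-2\nu}$, which gives both lower bounds in the second column.

**RFF prediction, upper bounds.** After RFF training, Lemma 1(b) and (S11) give $\mathbb E\,\mathrm{Err}\lesssim M_*/N=(N/L)^{-2\nu/\alpha}$.

After exact training, the pair $(s,f)$ is independent of the frequencies. Lemma 5(a) therefore gives

$$\mathbb E_\omega\|(I-S_\theta)f\|^2\le\mathbb E_\omega f^\top(I+\tilde K_s)^{-1}f\lesssim\tau f^\top(\tau I+K_1)^{-1}f .$$

By (S9), the right side has mean $O(\tau J^{d/\alpha})=O(NJ^{-2\nu/\alpha})$. The noise term $\|S_\theta\epsilon\|^2$ is $O(J^{d/\alpha})$ by (S8) and (S12), which is no larger.

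**Exact prediction.** Since $J\ge N^{d/\alpha}$, we have $D(s^\circ)\le N^{1-(1-d/\alpha)^2}\le|\mathcal Z|$. By (S10), $S_\theta$ has $r=D(s^\circ)$ eigenvalues bounded below by a constant. For fixed $\theta$ and $f$, the variable $\|S_\theta y-f\|^2$ is then at least a constant times a noncentral $\chi_r^2$ variable. It is therefore $\gtrsim D(s^\circ)$ w.o.p., uniformly in $s$.

For the upper bound, (S9) and (S12) give $\|S_\theta\epsilon\|^2\lesssim D(s^\circ)$. Moreover

$$\|(I-S_\theta)f\|^2\lesssim f^\top(I+K_{s^\circ})^{-1}f.$$

For $s^\circ=1$ this has mean $O(D(1))$. For $s^\circ=s_*$, use the Jensen inequality $(I+K_s)^{-1}\preceq\mathbb E(I+\tilde K_s)^{-1}$ (Potapczynski et al., 2021, Theorem 2). Step 1 of Appendix B.2 then bounds the mean by $O(M_*)$, and $M_*/D(s_*)=L(J/N)^{d/\alpha}\lesssim1$.

Hence $\mathrm{Err}\asymp_PD(s^\circ)/N$, which is the first column.

**RBF kernel.** The upper bound follows from Lemma 1(b), (S6) and Markov's inequality.

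After exact training, $\hat u\le u_1$ with probability tending to one, for any fixed $u_1>1$. Apply Step 2 of Appendix B.1 to the RFF matrices, with $g=\gamma-\kappa$. Again $\|P\hat f\|=o_P(1)$, so (S7) gives $\mathrm{Err}\ge N^{-x-o(1)}$. Taking $u_1$ close to $1$ lets $x$ approach $g$, and $N^{-g}\asymp V/J$. ∎

### C.2 Proof of Theorem 4

We construct $\theta^\circ$ with $\sigma^2=1$ such that

$$\sup_{|\xi|\le R}e(\xi)\lesssim N^{-2B},\qquad\mathbb E\log|\Sigma_{\theta^\circ}|\lesssim\mathcal C(R)\log^{d+3}N.\tag{S13}$$

**Choosing the lengthscale.** Write $p(r)$ for the value of $p$ at radius $r$, and fix $r_0>0$ with $p(r_0)>0$. Put

$$t=C_1\,\mathcal C(R)\log^{d+1}N/J$$

for a large constant $C_1$. The assumptions on $J$ ensure $1/N\le t\le r_0^dp(r_0)$.

Let $r$ be the largest number of the form $2^jr_0$, $j\ge0$, with $r^dp(r)\ge t$. By monotonicity and the moment assumption, $r^dp(r)\lesssim\Pr(|\omega|\ge r/2)\lesssim r^{-b}$. So $r$ exists and $r\lesssim N^{1/b}$.

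Put $R'=(1+\sqrt d)R$. Choose grid values $s\in[R'/r,2R'/r]$ and $a\asymp N^{2B+1}$. These are available when $A$ is large.

**Data fit.** On the ball of radius $R'$ we have $p_s\ge q:=t/(2R')^d$. With $\Delta=R$, the volume in Lemma 5(b) satisfies $W\le\mathcal C(R)((4k+2)/R)^d$. For large $C_1$ this gives $Jq\ge C_{2B}W\log N$, and in particular $W/q\lesssim N$. Lemma 5(b), with exponent $2B$, proves the first part of (S13).

**Complexity.** By maximality of $r$, each shell $2^jr<|\omega|\le2^{j+1}r$ with $j\ge1$ has mass $O(t)$. After $O(\log N)$ shells, the remaining mass is $O(1/N)$. The expected number of frequencies with $|s\omega_j|>4R'$ is therefore

$$O(Jt\log N)=O\big(\mathcal C(R)\log^{d+2}N\big).$$

Now assign each input to one of the $\mathcal C(R)$ covering balls. For $|\xi|\le4R'$, a Taylor polynomial of degree $O(\log N)$ approximates $e^{i\xi^\top x}$ on each ball to within $N^{-A-2}$. These piecewise polynomials form a space of dimension $O(\mathcal C(R)\log^dN)$. As in Lemma 3, it follows that $\mathbb E\operatorname{nr}(\tilde K_s)\lesssim\mathcal C(R)\log^{d+2}N$. The bound

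$$\log|I+a\tilde K_s|\le\operatorname{nr}(\tilde K_s)\log(1+aN)+1$$

proves the second part of (S13).

**Conclusion.** Since $\operatorname{rank}\tilde K_s\le2J\le N/2$, Lemma 1 gives $\mathbb E\|\hat f-f\|^2\lesssim\mathbb EU(\theta^\circ)+\log N$. It remains to bound the data fit term of $U(\theta^\circ)$.

In case (a), $\Sigma_{\theta^\circ}\succeq I$ and the Cauchy–Schwarz inequality give

$$\mathbb Ef^\top\Sigma_{\theta^\circ}^{-1}f\le2\|f-g\|^2+2\|m\|_{\rm TV}\int e\,d|m|\le2\|f-g\|^2+O(1).$$

In case (b), (S5) bounds the same quantity by $N\mu(|\xi|>R)+O(1)$. ∎

### C.3 Proof of Corollary 5

(i) Multiply the latent function by a smooth cutoff equal to one on $[0,1]^d$. Convolve it with $R^d\phi(R\,\cdot)$, where $\hat\phi$ is smooth, supported in the unit ball and equal to one near zero. All moments of $\phi$ of positive order vanish, so the result has uniform error $O(R^{-\beta})$. Its Fourier transform is supported in the ball of radius $R$ and has $L^1$ norm $O(R^d)$. Apply Theorem 4(a) with

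$$R=\min\Big\{N^{1/(2\beta+d_0)},\ \big(J/(C\log^{d+1}N)\big)^{1/d_0}\Big\}.$$

(ii) Let $\ell_0$ be the true lengthscale. Choose a maximal subset of inputs with pairwise distances at least $C_2\ell_0$, and let $m$ be its size. For large $C_2=C_2(d)$, the off-diagonal row sums of its Gram matrix are at most $1/2$. By Gershgorin's theorem and interlacing, $\lambda_m(K)\ge1/2$, so $d_{\rm eff}\ge m/3$.

Take $R=C_3\ell_0^{-1}\sqrt{\log N}$ with $C_3$ large enough that $N\mu(|\xi|>R)\le1$. By maximality, $m$ balls of radius $C_2\ell_0$ cover the inputs. Hence $\mathcal C(R)\lesssim m\log^{d/2}N\lesssim d_{\rm eff}\log^{d/2}N$, and Theorem 4(b) completes the proof. ∎
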